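\documentclass[a4paper,11pt]{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\providecommand{\cov}{\mathrm{cov}}
\providecommand{\diag}{\mathrm{diag}}

\begin{document}

\title{On the sign of robust plug-in correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If one variable is stochastically increasing in another, then their covariance is non-negative. This paper asks whether a robust
scatter matrix can share this property, and shows that it cannot. Any affine equivariant scatter matrix which always gives positive
dependence the right sign has breakdown point zero at the normal distribution. No continuity or other regularity is assumed.
How much robustness is lost depends on the dimension. In two dimensions first moments are needed, and the sensitivity to outliers
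grows at least linearly in their size. A symmetrized $M$-functional, the Gini scatter matrix, is shown to have the right sign and to
attain this order. In three or more dimensions second moments are needed, and the covariance matrix is essentially the most robust
scatter matrix with the right sign. In these dimensions, every scatter matrix with breakdown point one half reports a correlation
below $-0.44$ for some positively dependent mixture of two normal distributions. Under the stronger assumption of bivariate
likelihood ratio dependence, symmetrizing the usual robust scatter matrices is enough.\\

\noindent \textbf{Keywords}: Breakdown point; Gini covariance; Quadrant dependence; Regression dependence; Scatter matrix; Symmetrization.
\end{abstract}

\section{Introduction} \label{Section-Intro}

For a bivariate random vector $x=(x_1,x_2)^T$, let
\[
\Delta_x(a,b)=P(x_1\le a,\,x_2\le b)-P(x_1\le a)P(x_2\le b).
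\]
When second moments exist, Hoeffding's formula states that $\cov(x_1,x_2)=\iint \Delta_x(a,b)\,da\,db$. The practice of reading
the sign of a covariance as the direction of a relationship rests on the following consequences, due to \citet{Lehmann:1966}.

\begin{lemma} \label{CovProp}
Suppose $\Delta_x\ge 0$, as is the case when $x_2$ is stochastically increasing in $x_1$.
\begin{enumerate}
\item For all bounded non-decreasing functions $f$ and $g$, $\cov\{f(x_1),g(x_2)\}\ge 0$.
\item If $x$ has finite second moments, then $\cov(x_1,x_2)\ge 0$, with equality only if $x_1$ and $x_2$ are independent.
\end{enumerate}
\end{lemma}

Lehmann also showed that Kendall's and Spearman's coefficients are non-negative in this situation. Both have bounded influence
functions \citep{CrouxDehon:2010}, and so robustness in itself is no obstacle to getting the sign right. In multivariate analysis,
though, robust correlations and regression slopes are commonly obtained by plugging an affine equivariant scatter matrix into the
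classical formulas. \citet{NordhausenTyler:2015} showed by example that the resulting \emph{pseudo-correlations} can be far from zero for
independent variables. They recommended symmetrization, that is applying the scatter matrix to pairwise differences, which produces
zeros between mutually independent components \citep{OjaSirkiaEriksson:2006} or blocks of components.

This takes care of the value zero, but says nothing about the sign. In this paper we ask whether there is a robust scatter matrix
whose pseudo-correlations are non-negative whenever the variables are positively dependent, and if not, how robust such a scatter
matrix can be. To our knowledge the question has not been considered before.

The closest earlier results show that other properties of the covariance matrix are incompatible with robustness. Under continuity
in the Wasserstein distance at the normal distributions, \citet{Virta:2018} proved that the covariance matrix is, up to a factor, the only scatter
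functional which is additive, and the only one which is equivariant under all linear maps. For equivariance under singular maps see also
\citet{Dudley:2006}. Those properties are identities linking different distributions. Ours is an inequality at one distribution at a time, we
impose no continuity, and in two dimensions it turns out not to single out the covariance matrix. The alternative is the affine
equivariant Gini covariance matrix of \citet{DangSangWeatherall:2019}, who derived its block independence property and its
approximately linear influence function. What we add is that it satisfies part 2 of Lemma~\ref{CovProp}, and that its
linear sensitivity to outliers is of the best order possible for any scatter matrix that does.

Section~\ref{Section-scatter} gives the definitions. In section~\ref{Section-Cost} we construct counterexamples which apply to all robust scatter
matrices at once, and derive sharp lower bounds from them. Section~\ref{Section-Sym} shows what symmetrization can achieve, and
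section~\ref{Section-Reg} draws the consequences for regression. Proofs are collected in the appendix.

\section{Scatter matrices and positive dependence} \label{Section-scatter}

Throughout, $p\ge 2$. The scale of a scatter matrix plays no role here, and so we use a definition which covers shape functionals as well.

\begin{definition} \label{ScatterDef}
A scatter functional assigns a symmetric positive definite $p\times p$ matrix $V(x)$ to the distribution of $x$, for all distributions in
some class closed under nonsingular affine maps, in such a way that $V(Ax+b)$ is a positive multiple of $AV(x)A^T$ for every nonsingular
matrix $A$ and every vector $b$.
\end{definition}

Its pseudo-correlations are $\rho_{jk}(x)=V_{jk}(x)/\{V_{jj}(x)V_{kk}(x)\}^{1/2}$. To measure robustness, consider the contaminated normal
distributions
\[
(1-\epsilon)N_p(0,I_p)+\epsilon H, \qquad 0<\epsilon<1,
\]
where $H$ has a density and $E_H\{(a^Tx)^2\}\le M^2$ for all unit vectors $a$. Thus $\epsilon$ is the proportion of outliers and $M\ge 1$ bounds
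their size. Let $B_V(\epsilon,M)$ be the supremum over these distributions of the ratio of the largest to the smallest eigenvalue of $V$, with
$B_V(\epsilon,M)=\infty$ if $V$ is undefined at one of them. Without contamination the ratio is one. Put $B_V(\epsilon)=\sup_M B_V(\epsilon,M)$,
which is finite whenever $\epsilon$ is below the breakdown point of $V$ at the normal distribution.

We next recall the three notions of positive dependence of \citet{Lehmann:1966}, the second in its usual multivariate form.

\begin{definition} \label{DepDef}
\mbox{}
\begin{enumerate}
\item A bivariate $x$ is positively quadrant dependent if $\Delta_x\ge 0$.
\item A $p$-variate $x$ is positively regression dependent if, for $j=2,\ldots,p$ and all $c$, $P(x_j>c\mid x_1,\ldots,x_{j-1})$ is
non-decreasing in each of $x_1,\ldots,x_{j-1}$.
\item A bivariate $x$ is positively likelihood ratio dependent if it has a density $f$ with $f(a,b)f(a',b')\ge f(a,b')f(a',b)$ whenever
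$a<a'$ and $b<b'$.
\end{enumerate}
\end{definition}

The third property implies the second. The second, also known as being conditionally increasing in sequence, implies that $x$ is associated, and
hence that every pair of its components has the first \citep[Chapter 5]{BarlowProschan:1975}.

\begin{definition} \label{SignDef}
A scatter functional $V$ has the sign property if $V_{jk}(x)\ge 0$ for all $j$ and $k$ whenever $x$ is positively regression dependent and $V(x)$ exists.
\end{definition}

By Lemma~\ref{CovProp}, the covariance matrix has the sign property. A vector with independent components is positively regression dependent, and
remains so when the sign of a component is changed. Hence the sign property implies the joint independence property, i.e.\ that $V$ is diagonal at such vectors. Note that
Definition~\ref{SignDef} concerns only vectors which are positively dependent as a whole, and in a fairly strong sense. The lower bounds below
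therefore also hold if the right sign is demanded under association, or for each quadrant dependent pair.

\section{The cost of the sign property} \label{Section-Cost}

\subsection{Counterexamples} \label{Counter}

A counterexample for all robust scatter matrices must be built from a distribution at which equivariance leaves little freedom. Let
$z_1,\ldots,z_p$ be independent standard normal variables, let $\sigma>0$ be a random variable independent of them with $E(1/\sigma)<\infty$, and put
\begin{equation} \label{Source}
s=(\sigma z_1,z_2,\ldots,z_p)^T.
\end{equation}
The distribution of $s$ is invariant under sign changes and under permutations of the last $p-1$ components. For each such matrix $A$ we have
$V(s)=AV(s)A^T$, since the multiple in Definition~\ref{ScatterDef} is seen to be one on taking determinants. Consequently
\[
V(s)\propto\diag(\kappa,1,\ldots,1)
\]
for some $\kappa>0$, and this single number determines the pseudo-correlations of every nonsingular linear transformation of $s$.

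Let $\eta>0$ and $\theta\ge 0$. If $p=2$ let $\omega=0$, and if $p\ge 3$ let $\omega>0$. Consider the nonsingular transformation
\begin{equation} \label{Example}
x_1=\eta s_1+s_2,\qquad x_2=\eta s_1+\omega s_3-\theta x_1,\qquad x_3=\eta s_1,\qquad x_j=s_j\quad (j\ge 4),
\end{equation}
where terms with an index greater than $p$ are omitted. For any scatter functional defined at $s$,
\begin{equation} \label{Rho}
\rho_{12}(x)=\frac{(1-\theta)\eta^2\kappa-\theta}{(1+\eta^2\kappa)^{1/2}\{(1-\theta)^2\eta^2\kappa+\theta^2+\omega^2\}^{1/2}} .
\end{equation}
This is negative once $\theta$ is large enough, and so we need to know how large $\theta$ can be while $x$ remains positively dependent. The answer
comes from the next lemma, which finds the least rate at which any quantile of a normal scale mixture moves under exponential tilting.

\begin{lemma} \label{Tilt}
Let $u$ be a bounded positive random variable, and for real $t$ let $y_t$ have density $g_t(y)\propto e^{ty}E\{e^{-y^2/(2u)}\}$. Then $y_t-bt$ is
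stochastically non-decreasing in $t$ if and only if $b\le E(u)$.
\end{lemma}

\begin{theorem} \label{Criterion}
The vector $x$ in (\ref{Example}) is positively regression dependent if and only if $\theta\le\theta_*=E(vw)/E(w)$, where
\[
v=\frac{\eta^2\sigma^2}{1+\eta^2\sigma^2}\quad\mbox{and}\quad w=\{\eta^2\sigma^2+\omega^2(1+\eta^2\sigma^2)\}^{-1/2}.
\]
\end{theorem}

Setting $\theta=\theta_*$ in (\ref{Rho}) and letting $\eta$ tend to zero leads to our main result.

\begin{theorem} \label{Main}
If $V$ has the sign property and is defined at $s$, then
\[
\kappa\ \ge\ \frac{E(\sigma)}{E(1/\sigma)}\quad\mbox{if } p=2,\qquad\qquad \kappa\ \ge\ E(\sigma^2)\quad\mbox{if } p\ge 3.
\]
Conversely, if $V$ is any scatter functional for which $\kappa$ equals the stated bound, then $V(As)$ has non-negative entries for every nonsingular
$A$ such that $As$ is positively regression dependent.
\end{theorem}

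For $p\ge 3$ the bound is exactly the value of $\kappa$ given by the covariance matrix. A scatter matrix with the sign property must therefore
respond to the long tails of $s_1$ at least as strongly as the covariance matrix does.

As an illustration, suppose $\sigma=1$ with probability $0.9$ and $\sigma=10$ with probability $0.1$. The bounds are then $2.09$ for $p=2$ and $10.9$ for
$p\ge 3$. For $p=2$, the shape matrix of \citet{Tyler:1987} solves $E\{\sigma/(\sigma+\kappa^{1/2})\}=1/2$, which gives $\kappa=1.42$. Its symmetrized version
\citep{Dumbgen:1998} solves the same equation with $\sigma^2$ replaced by the average of two independent copies of $\sigma^2$, which gives $\kappa=1.90$.
Both have the wrong sign at some linear transformation of this ordinary contaminated normal distribution.

\subsection{Moments and breakdown}

Since $\kappa$ is finite, a functional with the sign property cannot be defined at $s$ when the bound in Theorem~\ref{Main} is infinite.

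\begin{corollary} \label{Moments}
Let $s$ have independent components, with $s_2,\ldots,s_p$ standard normal. Let $s_1$ have a $t$ distribution on at most one degree of freedom if $p=2$,
and on at most two degrees of freedom if $p\ge 3$. Then every scatter functional defined at $s$ has a negative pseudo-correlation at some positively
regression dependent linear transformation of $s$.
\end{corollary}

In this sense the sign property requires first moments in two dimensions and second moments in higher dimensions. Next take
\begin{equation} \label{TwoPoint}
P(\sigma=1)=1-\epsilon,\qquad P(\sigma=M)=\epsilon,
\end{equation}
so that $s$ has a contaminated normal distribution with $H=N_p\{0,\diag(M^2,1,\ldots,1)\}$.

\begin{corollary} \label{Breakdown}
If $V$ has the sign property, then
\[
B_V(\epsilon,M)\ge 1+\epsilon(M-1)\quad\mbox{if } p=2,\qquad B_V(\epsilon,M)\ge 1+\epsilon(M^2-1)\quad\mbox{if } p\ge 3.
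\]
In particular, $V$ has breakdown point zero at the normal distribution. If it is defined at all mixtures of two nonsingular normal distributions, then it is
discontinuous at $N_p(0,I_p)$, even with respect to total variation.
\end{corollary}

For the distributions defining $B_V(\epsilon,M)$, the eigenvalues of the covariance matrix lie between $1-\epsilon$ and $1-\epsilon+\epsilon M^2$. Hence, for $p\ge 3$ and
every $V$ with the sign property,
\[
B_V(\epsilon,M)\ge(1-\epsilon)\,B_{\cov}(\epsilon,M)\qquad\mbox{for all $\epsilon$ and $M$.}
\]
Up to the factor $1-\epsilon$, no scatter matrix with the sign property is more robust than the covariance matrix.

\subsection{The size of the error}

One might hope that the wrong sign occurs only when the pseudo-correlation is negligible. The next result shows that the worst error is bounded away from zero by an amount which
increases with the contamination that $V$ can withstand.

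\begin{theorem} \label{Size}
Suppose $B_V(\epsilon)<\infty$, and put $\delta=\epsilon/\{2(1-\epsilon)\}$. Let $\rho_*$ be the infimum of $\rho_{12}(x)$ over the positively regression dependent
mixtures of two centered normal distributions at which $V$ is defined. Then
\[
\rho_*\le-\frac{\delta}{\{B_V(\epsilon)+\delta^2\}^{1/2}}\quad\mbox{if } p=2,\qquad\qquad \rho_*\le-\frac{\delta}{(1+\delta^2)^{1/2}}\quad\mbox{if } p\ge 3.
\]
\end{theorem}

For $p\ge 3$ the bound depends on $V$ only through its breakdown point. A breakdown point of $1/4$ gives $\rho_*\le-1/\sqrt{37}\approx-0.164$, and a breakdown point of
$1/2$ gives $\rho_*\le-1/\sqrt{5}\approx-0.447$. This holds whether or not $V$ is symmetrized.

\section{Symmetrization} \label{Section-Sym}

Two possibilities are left open by section~\ref{Section-Cost}. For $p=2$ there is room for a scatter matrix which needs only first moments, and a robust scatter matrix might
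have the right sign under a stronger form of dependence. Both can be realized by symmetrization. In this section $x'$ denotes an independent copy of $x$, and $d=x-x'$.

\subsection{Quadrant dependence and the Gini scatter matrix}

Suppose $x$ has finite first moments and is not concentrated on a hyperplane. The \emph{Gini scatter matrix} $V_G(x)$ is the unique minimizer of
\begin{equation} \label{GiniObj}
2E\{(d^T\Gamma^{-1}d)^{1/2}\}+\log\det\Gamma
\end{equation}
over positive definite $\Gamma$. It is affine equivariant and, with $0/0=0$, it satisfies
\begin{equation} \label{GiniEq}
V_G=E\left\{\frac{dd^T}{(d^TV_G^{-1}d)^{1/2}}\right\}.
\end{equation}
Up to a constant factor this is the functional of \citet{DangSangWeatherall:2019}, and it is a symmetrized $M$-functional in the sense of
\citet{SirkiaTaskinenOja:2007} and \citet{DumbgenPaulySchweizer:2015}. A short argument for these known facts is included in the appendix. In two dimensions, Lehmann's result
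for the covariance carries over to $V_G$ in full.

\begin{theorem} \label{GiniSign}
Let $x$ be bivariate, with finite first moments, and not concentrated on a line. If $x$ is positively quadrant dependent, then $\{V_G(x)\}_{12}\ge 0$, with equality if and
only if $x_1$ and $x_2$ are independent. In particular, $V_G$ has the sign property for $p=2$.
\end{theorem}

The moment condition cannot be weakened to include the Cauchy example of Corollary~\ref{Moments}. The same corollary shows that $V_G$ does not have the sign property for $p\ge 3$,
since it is defined when $s_1$ has a $t$ distribution on two degrees of freedom. The following bound is the counterpart of Corollary~\ref{Breakdown}.

\begin{theorem} \label{GiniBias}
For $p=2$,
\[
B_{V_G}(\epsilon,M)\le\left\{1+\frac{4\epsilon(M+1)}{\sqrt{\pi}\,(1-\epsilon)^2}\right\}^2 .
\]
\end{theorem}

The upper and lower bounds are most easily compared through the sensitivity to outliers of size $M$,
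$\gamma_V(M)=\limsup_{\epsilon\to 0}\{B_V(\epsilon,M)-1\}/\epsilon$. If $\gamma_*(M)$ denotes its infimum over all scatter functionals with the sign property, then
\[
M-1\le\gamma_*(M)\le\frac{8}{\sqrt{\pi}}(M+1)\quad\mbox{if } p=2,\qquad M^2-1\le\gamma_*(M)\le M^2\quad\mbox{if } p\ge 3.
\]
The upper bounds are given by the Gini scatter matrix and the covariance matrix respectively.

\subsection{Likelihood ratio dependence}

Most symmetrized scatter matrices in use minimize a criterion of the following kind.

\begin{definition} \label{MonDef}
A criterion $L(\Gamma)\in(-\infty,\infty]$ is monotone if $L(\Gamma_1)\le L(\Gamma_2)$ whenever $\det\Gamma_1=\det\Gamma_2$ and $d^T\Gamma_1^{-1}d$ is stochastically no larger than
$d^T\Gamma_2^{-1}d$.
\end{definition}

Let $\ell$ be non-decreasing. The symmetrized $M$-functionals use the monotone criterion $E\{\ell(d^T\Gamma^{-1}d)-\ell(d^Td)\}+\log\det\Gamma$, with $\ell=p\log$ and the constraint
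$\det\Gamma=1$ giving D\"umbgen's shape matrix. The symmetrized $S$-functionals \citep{RoelantVanAelstCroux:2009} minimize $\det\Gamma$ subject to an upper bound on
$E\{\ell(d^T\Gamma^{-1}d)\}$. Here a constraint is expressed by setting $L=\infty$ where it fails. The minimum volume ellipsoid and minimum covariance determinant functionals of $d$, centered at the
origin, arise in the same way from a quantile and a trimmed mean of $d^T\Gamma^{-1}d$.

\begin{theorem} \label{LRD}
Let $x$ be bivariate and positively likelihood ratio dependent. If $V(x)$ is the unique minimizer of a monotone criterion, then $V_{12}(x)\ge 0$.
\end{theorem}

For example, D\"umbgen's shape matrix is uniquely defined whenever $x$ has a density, and for $p=2$ it then has breakdown point $1-1/\sqrt{2}\approx 0.29$ \citep{DumbgenTyler:2005}.
Of Lehmann's three bivariate notions, therefore, likelihood ratio dependence is the only one under which a scatter matrix with a positive breakdown point can always have the right sign.

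\section{Observational regression} \label{Section-Reg}

For bivariate data, the plug-in slope for the regression of $x_2$ on $x_1$ is $V_{12}(x)/V_{11}(x)$. \citet{NordhausenTyler:2015} proved that any symmetrized scatter matrix gives the
true slope in a linear model whose error is independent of $x_1$, however skewed the variables are. When a line is fitted only as a summary of a monotone relationship, one would at least expect it to
point in the right direction. This need not be so.

\begin{corollary} \label{Reg}
Let $p=2$, and let $V$ have a positive breakdown point at the normal distribution. There is a mixture of two centered normal distributions for which every conditional quantile of
$x_2$ is strictly increasing in $x_1$, but the plug-in slope is negative.
\end{corollary}

A consistent sample version of $V$ then gives a negative slope with probability tending to one. By Theorem~\ref{GiniSign}, the slope based on $V_G$ is positive at every
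distribution with strictly increasing conditional quantiles at which it is defined.

\section{Discussion} \label{Section-Discuss}

Among affine equivariance, a positive breakdown point and the sign property, any two can be had but not all three. The covariance matrix gives up robustness, rank correlations give up affine
equivariance, and robust scatter matrices give up the sign. In the examples behind Theorem~\ref{Size}, the main normal component is negatively correlated and the positive dependence is supplied by the
long-tailed component. If the latter consists of gross errors, then a negative value may be just what is wanted. If it is a real part of the population, then the value is misleading. Unlike the failure of the
independence property, this cannot be repaired by a better choice of robust scatter matrix.

The following heuristic, which is not used in the proofs, suggests why the dimension matters. At the standard normal distribution, the influence function of $V_{12}$ has the form $\alpha(r)x_1x_2$ with
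$r=\|x\|$. For it to respond correctly to all small perturbations towards positive dependence, its mixed second derivatives should be non-negative. For $p=2$, this forces $r\alpha(r)$ to be non-decreasing,
and the boundary case $\alpha(r)=1/r$ is the weight in (\ref{GiniEq}). For $p\ge 3$, the derivative with respect to $x_1$ and $x_3$ is odd in $x_3$ and so must vanish. This forces $\alpha$ to be constant, as it
is for the covariance matrix.

Two questions remain open. For $p=2$ and large $\epsilon M$, the bound in Theorem~\ref{GiniBias} is of the order of the square of that in Corollary~\ref{Breakdown}, and we do not know the optimal order in this range.
We also do not know whether Theorem~\ref{LRD} extends to multivariate totally positive densities in higher dimensions.

\section*{Appendix: Proofs}

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function, let $a_+=\max(a,0)$, and let $J=\diag(1,-1)$.

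\subsection*{Proof of Lemma~\ref{Tilt}}

Since $u$ is bounded, $g_t$ is continuous and has Gaussian tails, and we may differentiate under the integral sign. Writing $c=c_0+bt$,
\[
\frac{d}{dt}P(y_t-bt>c_0)=T_t(c)-b\,g_t(c),\qquad\mbox{where } T_t(c)=\cov\{y_t,1(y_t>c)\}.
\]
It therefore suffices to show that
\begin{equation} \label{SteinBound}
T_t(c)\ge E(u)\,g_t(c)\quad\mbox{for all $t$ and $c$, with equality at $t=c=0$.}
\end{equation}
The ratio $T_t/g_t$ is known as the Stein kernel of $y_t$, after \citet{Stein:1986}. As $y_{-t}\sim-y_t$, both sides of (\ref{SteinBound}) are unchanged when $(t,c)$ is replaced by $(-t,-c)$. So fix
$t\ge 0$ and $c$, and define
\[
m(u)=u^{1/2}e^{t^2u/2},\qquad a(u)=\frac{tu-c}{u^{1/2}},\qquad h(u)=\Phi\{-a(u)\},
\]
\[
q(u)=e^{t^2u/2}\phi\{a(u)\}=(2\pi)^{-1/2}e^{tc-c^2/(2u)}.
\]
Both $m$ and $q$ are non-decreasing. Let $Z=E\{m(u)\}$. Completing the square shows that $y_t$ is a mixture of the distributions $N(tu,u)$, where the law of $u$ is reweighted by $m(u)/Z$. In particular
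$Zg_t(c)=E\{q(u)\}$. For $y\sim N(tu,u)$ we have $P(y\le c)=h(u)$, and $\cov\{y,1(y>c)\}$ is $u$ times the density at $c$, that is $uq(u)/m(u)$. The law of total covariance now gives
\[
Z\{T_t(c)-E(u)g_t(c)\}=\cov\{u,q(u)\}-tZ\,\cov_m\{u,h(u)\},
\]
where $\cov_m$ refers to the reweighted law. At $t=c=0$ the function $q$ is constant and both terms vanish, which is the equality in (\ref{SteinBound}).

For the inequality, let $u'$ be an independent copy of $u$, and put $\Psi(u)=E[(u'-u)_+\{q(u')-q(u)\}\mid u]$. The function $\Psi$ is non-increasing because $q$ is non-decreasing. Moreover,
\begin{align*}
\cov\{u,q(u)\}&=E\{\Psi(u)\},\\
tZ\,\cov_m\{u,h(u)\}&=Z^{-1}E\big[m(u)\,(u'-u)_+\,t\,m(u')\{h(u')-h(u)\}\big].
\end{align*}
We claim that
\begin{equation} \label{Pair}
t\,m(u')\{h(u')-h(u)\}\le q(u')-q(u)\qquad\mbox{whenever } u<u'.
\end{equation}
If $a(u')\ge a(u)$, the left side is non-positive and the right side is non-negative. If $a(u')<a(u)$, then $c<0$, since $a$ is non-decreasing when $c\ge 0$. Hence $t\sqrt{u'}\le a(u')$, and the left side of
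(\ref{Pair}) equals
\begin{align*}
e^{t^2u'/2}\int_{a(u')}^{a(u)}t\sqrt{u'}\,\phi(z)\,dz
&\le e^{t^2u'/2}\int_{a(u')}^{a(u)}z\phi(z)\,dz\\
&=q(u')-e^{t^2(u'-u)/2}q(u)\le q(u')-q(u).
\end{align*}
This proves (\ref{Pair}), and so
\[
Z\{T_t(c)-E(u)g_t(c)\}\ge E\{\Psi(u)\}-\frac{E\{m(u)\Psi(u)\}}{E\{m(u)\}}.
\]
The right side is non-negative by Chebyshev's covariance inequality, since $m$ is non-decreasing and $\Psi$ is non-increasing.

\subsection*{Proof of Theorem~\ref{Criterion}}

Put $\xi=\eta s_1$, $u=v+\omega^2$ and $y=\xi+\omega s_3+\omega^2x_1$, so that $x_2=y-(\theta+\omega^2)x_1$. Given $\sigma$, we have $x_1\sim N\{0,1/(1-v)\}$. Given $\sigma$ and $x_1=t$, we have
$\xi\sim N(vt,v)$ and hence $y\sim N(ut,u)$. Since $w=\{(1-v)/u\}^{1/2}$, the joint density of $(x_1,y)$ at $(t,y)$ is
\[
\frac{1}{2\pi}E\left[w\exp\left\{-\frac{(1-v)t^2}{2}-\frac{(y-ut)^2}{2u}\right\}\right]
=\frac{1}{2\pi}\,e^{-(1+\omega^2)t^2/2}\,e^{ty}\,E\{we^{-y^2/(2u)}\}.
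\]
Here $E(w)\le E(1/\sigma)/\eta<\infty$. The conditional density of $y$ given $x_1=t$ is thus the density $g_t$ of Lemma~\ref{Tilt}, with the law of $u$ reweighted by $w/E(w)$. Under this law $u$ is bounded and has mean
$\theta_*+\omega^2$. By the lemma, $x_2$ is stochastically non-decreasing in $x_1$ if and only if $\theta\le\theta_*$. The choice of a version of the conditional distribution is immaterial, because the version above is continuous in $t$.
This completes the proof for $p=2$.

For $p\ge 3$ it remains to consider $x_3=\xi$, since each later component is independent of those preceding it. Given $\xi$, the variables $x_1$ and $x_2+\theta x_1$ are independent with distributions $N(\xi,1)$ and $N(\xi,\omega^2)$.
If $f$ is the density of $\xi$, then its conditional density given $(x_1,x_2)$ is proportional to
\[
f(\xi)\,e^{-(1+\omega^{-2})\xi^2/2}\,e^{\lambda\xi},\qquad\lambda=(1+\theta/\omega^2)x_1+x_2/\omega^2.
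\]
A one-parameter exponential family is stochastically increasing in its natural parameter, and $\lambda$ is increasing in both $x_1$ and $x_2$. The condition for $j=3$ therefore holds for all $\theta\ge 0$.

\subsection*{Proof of Theorem~\ref{Main}}

Take $\theta=\theta_*$, which lies in $(0,1)$. By Theorem~\ref{Criterion}, the sign property and (\ref{Rho}), $(1-\theta_*)\eta^2\kappa\ge\theta_*$, and so $\kappa\ge\theta_*/\eta^2$ for every $\eta>0$. For $p=2$,
\begin{equation} \label{ThetaTwo}
\frac{\theta_*}{\eta^2}=\frac{E\{\sigma/(1+\eta^2\sigma^2)\}}{E(1/\sigma)},
\end{equation}
while for $p\ge 3$ and $\omega=1$,
\[
\frac{\theta_*}{\eta^2}=\frac{E\{\sigma^2(1+\eta^2\sigma^2)^{-1}(1+2\eta^2\sigma^2)^{-1/2}\}}{E\{(1+2\eta^2\sigma^2)^{-1/2}\}}.
\]
Both bounds, whether finite or not, follow by monotone convergence as $\eta\downarrow 0$.

For the converse with $p\ge 3$, equality means that $V(s)\propto\cov(s)$, and Lemma~\ref{CovProp} applies. So let $p=2$ and $\kappa=E(\sigma)/E(1/\sigma)$, and let $x=As$ be positively regression dependent. If $x_1$ is a multiple
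of one component of $s$, then $x_2$ is $bx_1$ plus a multiple of the other component. Regression dependence forces $b\ge 0$, and $V_{12}(x)=bV_{11}(x)\ge 0$.

Otherwise, by changing the signs of the components of $s$ and rescaling those of $x$ by positive constants, we may assume that $x_1=\eta s_1+s_2$ and $x_2=\pm(\eta s_1-\theta x_1)$, with $\eta>0$ and $\theta$ real. Then $V_{12}(x)$ is a positive
multiple of $\pm(v_\kappa-\theta)$, where $v_\kappa=\eta^2\kappa/(1+\eta^2\kappa)$. When the law of $\sigma$ is reweighted proportionally to $1/\sigma$, the mean of $\sigma^2$ is $\kappa$ and the mean of $v$ is $\theta_*$. As $v$ is an
increasing concave function of $\sigma^2$,
\[
0<\theta_*\le v_\kappa\le\bar v,
\]
where $\bar v$ is the essential supremum of $v$. With the plus sign, Theorem~\ref{Criterion} excludes $\theta>\theta_*$, and so $V_{12}(x)\ge 0$. With the minus sign,
$E(x_2\mid x_1=t)=t\{\theta-E(v\mid x_1=t)\}$ is non-decreasing and vanishes at zero, so that $\theta\ge E(v\mid x_1=t)$ for all $t>0$. The law of $v$ given $x_1=t$ is its original law reweighted proportionally to $(1-v)^{1/2}e^{t^2v/2}$,
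which concentrates at $\bar v$ as $t\to\infty$. Hence $\theta\ge\bar v$, and again $V_{12}(x)\ge 0$.

\subsection*{Proof of Corollaries~\ref{Moments} and \ref{Breakdown}}

The $t$ distribution on $k$ degrees of freedom corresponds to $k/\sigma^2\sim\chi^2_k$ in (\ref{Source}). Then $E(1/\sigma)<\infty$, while $E(\sigma)=\infty$ for $k\le 1$ and $E(\sigma^2)=\infty$ for $k\le 2$. By the preceding proof,
$\theta_*/\eta^2>\kappa$ for small $\eta$, and then (\ref{Rho}) is negative at $\theta=\theta_*$. This proves Corollary~\ref{Moments}.

Under (\ref{TwoPoint}), $E(1/\sigma)\le 1$, $E(\sigma)=1+\epsilon(M-1)$ and $E(\sigma^2)=1+\epsilon(M^2-1)$. Since the ratio of the extreme eigenvalues of $V(s)$ is at least $\kappa$, the bounds in Corollary~\ref{Breakdown} follow, and they
tend to infinity with $M$ for every $\epsilon>0$. Finally, if $\epsilon=M^{-1/2}$ and $M\to\infty$, then $s$ converges to $N_p(0,I_p)$ in total variation while $\kappa\to\infty$.

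\subsection*{Proof of Theorem~\ref{Size}}

Use (\ref{TwoPoint}) with $\eta=1/M$ and $\theta=\theta_*$. Then $x$ in (\ref{Example}) is a positively regression dependent mixture of two centered normal distributions, and $\kappa\le B_V(\epsilon)$ for all $M$. Let $M\to\infty$.

For $p=2$, (\ref{ThetaTwo}) gives
\[
M\theta_*=\frac{(1-\epsilon)M/(1+M^2)+\epsilon/2}{1-\epsilon+\epsilon/M}\to\delta.
\]
Hence $M$ times the numerator of (\ref{Rho}) tends to $-\delta$, and the limit superior of $M$ times its denominator is at most $\{B_V(\epsilon)+\delta^2\}^{1/2}$. This gives the first bound.

For $p\ge 3$, fix $\omega>0$. On $\sigma=1$ we have $v\to 0$ and $w\to 1/\omega$, and on $\sigma=M$ we have $v=1/2$ and $w=(1+2\omega^2)^{-1/2}$. Thus
\[
\theta_*\to\theta_\omega=\frac{\epsilon\omega}{2\{(1-\epsilon)(1+2\omega^2)^{1/2}+\epsilon\omega\}}.
\]
Since $\eta^2\kappa\to 0$, (\ref{Rho}) tends to $-\theta_\omega/(\theta_\omega^2+\omega^2)^{1/2}$. The second bound follows because $\theta_\omega/\omega\to\delta$ as $\omega\to 0$.

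\subsection*{Proof of Theorem~\ref{GiniSign}}

We first recall why $V_G$ is well defined. In terms of $C=\Gamma^{-1/2}$, the criterion (\ref{GiniObj}) is $2E\|Cd\|-2\log\det C$. As $d$ is not concentrated on a proper subspace, $E\|Cd\|$ is a norm on the symmetric matrices. The criterion is therefore strictly convex in
$C$, and tends to infinity as $\|C\|\to\infty$ or $\det C\to 0$, so it has a unique minimizer. Equivariance follows from uniqueness, and (\ref{GiniEq}) follows by differentiating with respect to $\Gamma^{-1}$, the derivative of the integrand being locally
bounded by a multiple of $\|d\|$.

If $x_1$ and $x_2$ are independent, then $d\sim Jd$, and $V_G(x)$ is diagonal by uniqueness. Suppose from now on that $\Delta_x\ge 0$ is not identically zero. By right-continuity, $\iint\Delta_x>0$. With $F_1$ and $F_2$ denoting the marginal distribution functions of $x$,
\[
P(d_1\le a,\,d_2\le b)=E\{\Delta_x(x_1'+a,x_2'+b)\}+E\{F_1(x_1'+a)F_2(x_2'+b)\}.
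\]
By part 1 of Lemma~\ref{CovProp}, the last term is at least $P(d_1\le a)P(d_2\le b)$. Hence $\Delta_d(a,b)\ge E\{\Delta_x(x_1'+a,x_2'+b)\}\ge 0$, and $\iint\Delta_d\ge\iint\Delta_x>0$.

We now use an extension of Hoeffding's formula of the kind given by \citet{CambanisSimonsStout:1976}. Let $f(a,b)$ be continuous, odd in each argument, bounded in absolute value by $|a|+|b|$, and smooth off the axes with
$\ddot f=\partial^2f/\partial a\,\partial b>0$ there. Then $f$ vanishes on the axes, and with $\chi_a(r)=1(r>a)-1(0>a)$,
\[
f(d_1,d_2)=\iint\ddot f(a,b)\chi_a(d_1)\chi_b(d_2)\,da\,db .
\]
For fixed $d$ the integrand has constant sign, so the integral of its absolute value is $|f(d)|$, and Fubini's theorem applies on taking expectations. The same is true for a vector $d^\circ$ with independent components and the same margins as $d$, for which
$E\{f(d^\circ)\}=0$ by symmetry. Subtracting, and using $\cov\{\chi_a(d_1),\chi_b(d_2)\}=\Delta_d(a,b)$, we obtain
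\begin{equation} \label{Positive}
E\{f(d)\}=\iint\ddot f(a,b)\Delta_d(a,b)\,da\,db>0.
\end{equation}
Two choices of $f$ are needed. The first is
\[
f_0=\frac{ab}{(a^2+b^2)^{1/2}},\qquad\mbox{with}\quad\ddot f_0=\frac{3a^2b^2}{(a^2+b^2)^{5/2}}.
\]
The second, for $0<k<1$ and $Q_\pm=a^2\pm2kab+b^2$, is
\[
f_k=Q_+^{1/2}-Q_-^{1/2},\qquad\mbox{with}\quad\ddot f_k=(1-k^2)\,ab\,(Q_-^{-3/2}-Q_+^{-3/2}).
\]
Both satisfy the conditions for (\ref{Positive}).

Rescale the components of $x$ so that $V_G^{-1}$ has unit diagonal, and let $k\in(-1,1)$ be its off-diagonal element. If $k>0$, then $E\{f_k(d)\}>0$ says that (\ref{GiniObj}) is smaller at $JV_GJ$ than at $V_G$, which is impossible. If $k=0$, then $V_G=I_2$ and
(\ref{GiniEq}) gives $E\{f_0(d)\}=0$, which contradicts (\ref{Positive}). Thus $k<0$ and $\{V_G(x)\}_{12}=-k/(1-k^2)>0$.

\subsection*{Proof of Theorem~\ref{GiniBias}}

The class of contaminated distributions is invariant under rotations, so we may assume $V_G=\diag(\lambda_1,\lambda_2)$ with $t=(\lambda_2/\lambda_1)^{1/2}\le 1$. Dividing the two diagonal equations in (\ref{GiniEq}) by $\lambda_1$ and $\lambda_2$ and subtracting gives
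\[
E\{g(d)\}=0,\qquad\mbox{where } g(d)=\frac{d_2^2-t^2d_1^2}{(t^2d_1^2+d_2^2)^{1/2}}\ge-t|d_1|.
\]
With probability $(1-\epsilon)^2$ both $x$ and $x'$ come from the standard normal component, and then $d\sim\sqrt{2}z$ with $z\sim N_2(0,I_2)$. Since $t\|z\|\le(t^2z_1^2+z_2^2)^{1/2}\le\|z\|$ and $E(z_j^2/\|z\|)=E\|z\|/2=(\pi/8)^{1/2}$,
\[
E\{g(\sqrt{2}z)\}\ge(1-t)\sqrt{\pi}/2 .
\]
The integral of $|d_1|$ over the complementary event is at most $2\epsilon(1-\epsilon)(M+1)+2\epsilon^2M\le2\epsilon(M+1)$. Consequently
\[
(1-\epsilon)^2(1-t)\sqrt{\pi}/2\le 2t\epsilon(M+1),
\]
which rearranges to the stated bound on $\lambda_1/\lambda_2=t^{-2}$.

\subsection*{Proof of Theorem~\ref{LRD}}

Suppose $V_{12}<0$, so that $K=V^{-1}$ has $K_{12}>0$. For a bounded non-decreasing $\ell$, put $D(d)=\ell(d^TKd)-\ell(d^TJKJd)$. Exchanging $x_2$ and $x_2'$ replaces $d$ by $Jd$ and $D$ by $-D$, and so
\[
2E\{D(d)\}=\iint D(x-x')\{f(x_1,x_2)f(x_1',x_2')-f(x_1,x_2')f(x_1',x_2)\}\,dx\,dx'.
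\]
Since $d^TKd-d^TJKJd=4K_{12}d_1d_2$, the first factor is non-negative when $d_1d_2>0$ and non-positive when $d_1d_2<0$. By likelihood ratio dependence, the same holds for the second factor. Thus $E\{D(d)\}\ge 0$ for every such $\ell$, which means that
$d^T(JVJ)^{-1}d$ is stochastically no larger than $d^TV^{-1}d$. As $\det(JVJ)=\det V$, the matrix $JVJ\ne V$ is also a minimizer, contradicting uniqueness.

\subsection*{Proof of Corollary~\ref{Reg}}

By the proof of Theorem~\ref{Size}, there are $\epsilon$, $M$ and $\eta$ for which (\ref{Rho}) is negative at $\theta=\theta_*$, and hence also at some $\theta\in(0,\theta_*)$. Lowering $\theta_*$ to $\theta$ adds $(\theta_*-\theta)x_1$ to $x_2$. The conditional quantiles, which were
non-decreasing by Theorem~\ref{Criterion}, then become strictly increasing.

\end{document}
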